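# Dissipative multiplier algorithms for constrained global optimization: convergence under arbitrarily slow penalty growth for almost every right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Li proved that augmented Lagrangian multiplier algorithms converge on nonconvex problems when the penalty parameter is forced to outgrow a function of the multipliers. We study when this coupling can be dropped. The problems have inequality constraints and an objective bounded below, and the subproblems are solved globally up to vanishing tolerances. We introduce a class of dissipative augmented Lagrangians, which contains the quadratic and the penalized exponential ones. For this class, every nondecreasing penalty sequence $c_k\to\infty$ gives convergence in feasibility and objective value, provided the perturbation function is continuous at zero. Continuity fails for at most countably many feasible uniform shifts of the constraints. For almost every feasible right-hand side, and with tolerances $o(1/c_k)$, the multipliers also converge and both errors are $o(1/c_k)$. No safeguarding, convexity or smoothness is needed. We further determine the exact penalty growth needed to cover all right-hand sides, for the quadratic method and, when the constraint functions are bounded below, for the exponential method. Counterexamples show that the results do not extend to all augmented Lagrangians of Wang and Li.

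**Keywords** Augmented Lagrangian function · Multiplier algorithm · Global optimization · Penalty parameter · Perturbation function · Generic convergence

## 1 Introduction

This paper concerns the global solution of the problem

$$(P)\qquad \min f(x)\quad\text{s.t. } g_i(x)\le 0,\ i=1,\dots,m,$$

where $f$ and $g_1,\dots,g_m$ are real-valued functions on $\mathbb R^n$. Write $g=(g_1,\dots,g_m)$ and $\mathbf 1=(1,\dots,1)$, and let $(P_b)$ be the problem obtained by replacing $g$ with $g-b$. The value function and the perturbation function are

$$v(b)=\inf\{f(x)\mid g(x)\le b\}\quad(b\in\mathbb R^m),\qquad \beta(\alpha)=v(\alpha\mathbf 1)\quad(\alpha\in\mathbb R).$$

Both are nonincreasing. A function $P(s,t)$, which we call a kernel, defines the augmented Lagrangian

$$L(x,\lambda,c)=f(x)+\frac1c\sum_{i=1}^m P(cg_i(x),\lambda_i).$$

The associated multiplier algorithm computes an approximate global minimizer $x^k$ of $L(\cdot,\lambda^k,c_k)$ and sets $\lambda_i^{k+1}=P_s'(c_kg_i(x^k),\lambda_i^k)$.

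The quadratic kernel goes back to Hestenes [9], Powell [13] and Rockafellar [14]. Exponential and modified barrier kernels are treated in [1,12,16]. For nonconvex problems, the classical proofs of convergence to global solutions assume that $\{\lambda^k\}$ is bounded. Luo, Sun and Li [10] avoided this assumption by safeguarding, normalizing or otherwise modifying the multipliers, and Birgin, Floudas and Martínez [3] also used safeguarding. Wang and Li [17] kept the multiplier update and restricted the penalty parameter instead. For their P-type kernels, which satisfy $P(s,t)\ge r(t)$, they required

$$\frac1{c_k}\sum_{i=1}^m|r(\lambda_i^k)|\to0, \tag{1}$$

and enforced this by the rule $c_k\ge k\max\{1,\sum_i|r(\lambda_i^k)|\}$. Their main result [17, Theorems 1, 2 and 5] is that every limit point of $\{x^k\}$ solves $(P)$, and that $f(x^k)\to\beta(0)$ exactly when $\beta$ is lower semicontinuous at zero.

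Later work retains some control of this kind. Dolgopolik [6,7] developed a general convergence theory, which applies to the P-type algorithm and identifies the limit of $f(x^k)$ even when there is a duality gap. His universal theorem [7] takes as hypotheses that the infeasibility tends to zero and that the augmenting term has a nonnegative lower limit. The elastic safeguard of Birgin, De Marchi and Mehlitz [2] lets the multipliers grow, but enforces (1) for the quadratic kernel whenever $c_k\to\infty$. Birgin, Haeser, Maculan and Ramirez [4] allow unsafeguarded updates and prove stationarity of limit points that satisfy a regularity condition.

Our first objective is to remove (1) from the hypotheses without changing the multiplier update. Our second is to prove that the multipliers converge. In [17, Theorem 6] this requires convergence of $\{x^k\}$ and linear independence of the active gradients.

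Let $f$ be bounded below, let $(P)$ be feasible, and let the subproblem tolerances $\varepsilon_k$ tend to zero. For the dissipative kernels of Sect. 2 and every initial multiplier, we prove the following.

- If $\beta$ is finite near zero and continuous at zero, the conclusions of Wang and Li hold for every nondecreasing sequence $c_k\to\infty$. Condition (1) then holds automatically (Theorem 1).
- If $|\beta(\alpha)-\beta(0)|=O(|\alpha|)$ and $\varepsilon_k=O(1/c_k)$, the multipliers are bounded as soon as $c_k$ stays above a fixed threshold (Theorem 2).
- If $v$ is differentiable at zero, $c_k\to\infty$ and $\varepsilon_k=o(1/c_k)$, then $\lambda^k\to-\nabla v(0)$. The infeasibility and the objective error are $o(1/c_k)$ (Theorem 3).

Because $v$ is monotone, these hypotheses on the problem hold for $(P_b)$ at almost every feasible $b$, whatever $f$ and $g$ are (Theorem 4). Thus a rule as slow as $c_k=\ln(k+2)$ gives primal and dual convergence for almost every feasible right-hand side. To our knowledge, no earlier result gives this for the unmodified algorithm on nonconvex problems. Compared with [17], we restrict both the problem and the kernel, and we show by counterexamples that neither restriction can simply be omitted.

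Two ideas come from elsewhere. Nedić and Ozdaglar [11] bound dual subgradient iterates by comparison with a strictly feasible point. We use a comparison of this kind, at a depth that varies with the iteration. Studying a problem for almost every right-hand side follows Spingarn and Rockafellar [15].

Section 2 introduces the kernels. Sections 3 and 4 treat primal and dual convergence. Section 5 determines the penalty growth needed when nothing is assumed about $\beta$. Section 6 gives counterexamples for other kernels, and Sect. 7 concludes.

## 2 Two classes of augmented Lagrangian functions

Write $\mathbb R_+=[0,\infty)$ and $a_+=\max\{a,0\}$. For a kernel $P$ on $\mathbb R\times\mathbb R_+$, define

$$\rho(t)=-\inf_{s}P(s,t),\qquad Q(s,t)=P(s,t)+\rho(t),\qquad p(s)=\inf_{t\ge0}P(s,t).$$

### 2.1 Admissible augmented Lagrangian function

Let $P$ and $P'_s$ be continuous on $\mathbb R\times\mathbb R_+$, and consider the following properties.

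$(K_1)$ $P(\cdot,t)$ is convex and nondecreasing, and $P(0,t)=0$. Moreover $P(s,t)\ge st$, with equality only if $s\le0$ and $st=0$.

$(K_2)$ $\rho$ is finite and continuous, and $\rho(t)\to\infty$ as $t\to\infty$.

$(K_3)$ $p(s)/s\to\infty$ as $s\to\infty$.

**Definition 1** A kernel satisfying $(K_1)$–$(K_3)$ is called *admissible*.

For an admissible kernel we have $\rho\ge0$, $Q\ge0$, $Q(0,t)=\rho(t)$, and $Q(s,t)\to0$ as $s\to-\infty$. Convexity gives $0\ge P(s,t)+|s|P_s'(s,t)$ for $s<0$, so

$$0\le P_s'(s,t)\le\rho(t)/|s|\qquad(s<0). \tag{2}$$

Admissible kernels are P-type kernels in the sense of [17], with $r=-\rho$.

**Example 1** Essentially quadratic kernels (see [1,17]). Let $\phi$ be strictly convex and continuously differentiable, with $\phi(0)=\phi'(0)=0$ and $\phi(\tau)/|\tau|\to\infty$ as $|\tau|\to\infty$. Put

$$P(s,t)=\min_{\tau\ge s}\{t\tau+\phi(\tau)\}.$$

Then $P_s'(s,t)=(t+\phi'(s))_+$, $\rho(t)=\max_\tau\{-t\tau-\phi(\tau)\}$, and $p(s)=\phi(s)$ for $s\ge0$. This kernel is admissible.

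### 2.2 Dissipative augmented Lagrangian function

We now ask for constants $\kappa\ge1$ and $\omega\ge0$ with two further properties.

$(K_4)$ $\rho(P_s'(s,t))\le\kappa Q(s,t)+\omega$ for all $s$ and $t$.

$(K_5)$ For every $M\ge1$ there is $A_M>0$ such that

$$\kappa Q(-A,t)\le(\rho(t)-MA)_++A\qquad(A\ge A_M,\ t\ge0).$$

**Definition 2** An admissible kernel satisfying $(K_4)$ and $(K_5)$ is called *dissipative*.

The name is borrowed from Willems [18]. For $\kappa=1$ and $\omega=0$, property $(K_4)$ says that a multiplier update raises the stored quantity $\rho$ by at most $P(s,t)$. Property $(K_5)$ says that a strictly satisfied constraint removes a large amount of it.

**Example 2** Quadratic and Bregman kernels (see [8]). Let $H$ be continuously differentiable and vanish on $(-\infty,0]$, and let $H'$ be strictly increasing and unbounded on $\mathbb R_+$. Define $y(t)\ge0$ by $H'(y(t))=t$, and put

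$$P(s,t)=H(y(t)+s)-H(y(t)).$$

Then $\rho(t)=H(y(t))$, $Q(s,t)=H(y(t)+s)=\rho(P_s'(s,t))$, and $p(s)=H(s)$ for $s\ge0$. Thus $(K_1)$–$(K_4)$ hold with $\kappa=1$ and $\omega=0$.

To verify $(K_5)$, choose $A_M$ so that $H(z)>A_M$ implies $H'(z)\ge M$. Let $A\ge A_M$ and $y=y(t)$. Either $H(y-A)\le A$, or $H'(y-A)\ge M$ and hence $H(y-A)\le H(y)-MA$. So the kernel is dissipative.

The choice $H(y)=y_+^2/2$ gives the *quadratic kernel* $P(s,t)=\frac12\big((t+s)_+^2-t^2\big)$.

**Example 3** Penalized exponential-type kernels (see [17]). Let $P(s,t)=t\phi(s)+\xi(s)$, where $\phi$ and $\xi$ are continuously differentiable and satisfy the following conditions.

- $\phi$ is increasing and strictly convex, $\phi(0)=0$, $\phi'(0)=1$, and $d=-\inf\phi$ is finite.
- $\xi$ is convex, vanishes for $s\le0$, is positive for $s>0$, and $\xi(s)/s\to\infty$ as $s\to\infty$.

This kernel is admissible, with $\rho(t)=dt$. It is dissipative if, in addition, $\phi'\le C(\phi+d)$ and $\xi'\le C(\xi+1)$ for some $C$.

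Indeed, $(K_4)$ then holds with $\kappa=\max\{1,dC\}$ and $\omega=dC$. For large $A$ we have $\kappa Q(-A,t)=\kappa t(\phi(-A)+d)\le\rho(t)/(2M)$. This is at most $A$ if $\rho(t)\le2MA$, and at most $\rho(t)-MA$ otherwise, which proves $(K_5)$.

For $P(s,t)=t(e^s-1)+s_+^3$ one can take $\kappa=1$ and $\omega=4$.

## 3 The multiplier algorithm and its primal convergence

**Assumption 1** $f_*=\inf_{\mathbb R^n}f>-\infty$, and $(P)$ is feasible.

**Algorithm 1**

*Step 0.* Choose $\lambda^0\in\mathbb R_+^m$ and set $k:=0$.

*Step 1.* Choose $c_k>0$ and $\varepsilon_k\ge0$. Find $x^k$ with $L(x^k,\lambda^k,c_k)\le\inf_xL(x,\lambda^k,c_k)+\varepsilon_k$.

*Step 2.* Put $\lambda_i^{k+1}=P_s'(c_kg_i(x^k),\lambda_i^k)$ for $1\le i\le m$. Increase $k$ by one and return to Step 1.

Under Assumption 1 and $(K_2)$, the function $L(\cdot,\lambda^k,c_k)$ is bounded below, so Step 1 can be carried out when $\varepsilon_k>0$. We allow $\varepsilon_k=0$ when the infimum is attained. The parameters may be fixed in advance or chosen during the run.

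We use the notation

$$\gamma_k=\max_i\,(g_i(x^k))_+,\qquad W_k=\sum_{i=1}^m\rho(\lambda_i^k),\qquad Q_k=\sum_{i=1}^mQ(c_kg_i(x^k),\lambda_i^k).$$

The definitions give

$$f(x^k)\ge\beta(\gamma_k),\qquad p(c_k\gamma_k)\le Q_k, \tag{3}$$

and $(K_4)$ gives

$$W_{k+1}\le\kappa Q_k+m\omega. \tag{4}$$

The one-sided limits of $\beta$ satisfy $\beta(0+)\le\beta(0)\le\beta(0-)$.

**Definition 3** A run of Algorithm 1 is *primal convergent* if $\gamma_k\to0$ and $f(x^k)\to\beta(0+)$.

A primal convergent run has both properties asserted in [17, Theorem 5]. First, $f(x^k)\to\beta(0)$ if and only if $\beta$ is lower semicontinuous at zero. Second, if $f$ and the $g_i$ are lower semicontinuous, every limit point $x^*$ satisfies $g(x^*)\le0$ and $f(x^*)\le\beta(0)$, and so solves $(P)$.

**Lemma 1** *Let Assumption 1 hold and let $P$ be admissible. For every $b\in\mathbb R^m$,*

$$Q_k\le\sum_{i=1}^mQ(c_kb_i,\lambda_i^k)+c_k\big(v(b)-f(x^k)+\varepsilon_k\big). \tag{5}$$

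*In particular,*

$$Q_k\le W_k+c_k\big(\beta(0+)-f(x^k)+\varepsilon_k\big). \tag{6}$$

*If $P$ is dissipative, $M\ge1$ and $A\ge A_M$, then*

$$\kappa Q_k\le(W_k-MA)_++mA+\kappa c_k\big(\beta(-A/c_k)-f(x^k)+\varepsilon_k\big). \tag{7}$$

*Proof* If $g(z)\le b$, then Step 1 and the monotonicity of $P$ give

$$c_kL(x^k,\lambda^k,c_k)\le c_kf(z)+\sum_iP(c_kb_i,\lambda_i^k)+c_k\varepsilon_k .$$

Adding $W_k$ and taking the infimum over $z$ proves (5). Taking $b=\alpha\mathbf 1$ and letting $\alpha\downarrow0$ proves (6). For (7), take $b=-(A/c_k)\mathbf 1$, apply $(K_5)$, and use $\sum_i(\rho(\lambda_i^k)-MA)_+\le(W_k-MA)_+$, which holds because $\rho\ge0$. □

**Lemma 2** *Let $P$ be admissible. If $c_k\to\infty$ and $Q_k=O(c_k)$, then $\gamma_k\to0$ and $\liminf f(x^k)\ge\beta(0+)$.*

*Proof* Suppose $\gamma_k\ge\delta>0$ along a subsequence. There, (3) and $(K_3)$ give $Q_k/c_k\ge p(c_k\delta)/c_k\to\infty$, a contradiction. The second claim follows from the first inequality in (3). □

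We can now prove convergence with no link between $c_k$ and $\lambda^k$.

**Theorem 1** *Let Assumption 1 hold, let $P$ be dissipative, and suppose that some $z$ satisfies $g_i(z)<0$ for all $i$. Let $\{c_k\}$ be nondecreasing with $c_k\to\infty$, and let $\varepsilon_k\to0$. Then, for every $\lambda^0$, we have $\gamma_k\to0$ and*

$$\beta(0+)\le\liminf f(x^k)\le\limsup f(x^k)\le\beta(0-),\qquad \limsup\frac{W_k}{c_k}\le\kappa\big(\beta(0-)-\beta(0+)\big).$$

*In particular, if $\beta$ is continuous at zero, then the run is primal convergent, $f(x^k)\to\beta(0)$, and (1) holds with $r=-\rho$.*

*Proof* Fix $\sigma>0$ with $\beta(-\sigma)<\infty$. Every sufficiently small $\sigma$ has this property. Put

$$E_k=W_k/c_k,\qquad B=m\sigma+\kappa\big(\beta(-\sigma)-f_*+1\big)+1,$$

and choose $M\ge1$ with $M\sigma\ge B+1$. For large $k$ we have $\sigma c_k\ge A_M$, $\varepsilon_k\le1$ and $c_k\ge m\omega$. Then (7) with $A=\sigma c_k$ reads

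$$\kappa Q_k/c_k\le(E_k-M\sigma)_++m\sigma+\kappa\big(\beta(-\sigma)-f(x^k)+\varepsilon_k\big). \tag{8}$$

By (4) and $c_{k+1}\ge c_k$,

$$E_{k+1}\le\kappa Q_k/c_k+1\le(E_k-M\sigma)_++B\le\max\{E_k-1,\,B\}.$$

Hence $E_k\le B$ for all large $k$. For these $k$ the first term on the right of (8) vanishes, and therefore

$$f(x^k)+Q_k/c_k\le\beta(-\sigma)+m\sigma+\varepsilon_k .$$

In particular $Q_k=O(c_k)$, so Lemma 2 gives $\gamma_k\to0$ and $\liminf f(x^k)\ge\beta(0+)$.

The run does not depend on $\sigma$. Letting $k\to\infty$ and then $\sigma\downarrow0$ yields

$$\limsup\big(f(x^k)+Q_k/c_k\big)\le\beta(0-).$$

It follows that $\limsup f(x^k)\le\beta(0-)$ and $\limsup Q_k/c_k\le\beta(0-)-\beta(0+)$. The bound on $W_k/c_k$ follows from (4) and $c_{k+1}\ge c_k$. □

**Remark 1** When $\beta$ is continuous at zero, Theorem 1 also shows that the augmenting term, which is at least $-W_k/c_k$, has a nonnegative lower limit. So both hypotheses on the iterates in the universal theorem of [7] hold automatically.

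## 4 Boundedness and convergence of the multipliers

### 4.1 Boundedness

Suppose that there are $\ell,\sigma>0$ with

$$|\beta(\alpha)-\beta(0)|\le\ell|\alpha|\qquad(|\alpha|\le\sigma). \tag{9}$$

After enlarging $\ell$ so that $\ell\sigma\ge\beta(0)-f_*$, we obtain from (3)

$$f(x^k)\ge\beta(0)-\ell\min\{\gamma_k,\sigma\}. \tag{10}$$

In the next theorem the penalty parameters need not be monotone or unbounded.

**Theorem 2** *Let Assumption 1 and (9) hold, let $P$ be dissipative, and let $\delta\ge0$. There are constants $\bar c$ and $C$, depending only on the problem, the kernel and $\delta$, with the following property. If $c_k\ge\bar c$ and $c_k\varepsilon_k\le\delta$ for all large $k$, then, whatever $\lambda^0$ is, for all large $k$*

$$\|\lambda^k\|\le C,\qquad\gamma_k\le C/c_k,\qquad|f(x^k)-\beta(0)|\le C/c_k .$$

*Proof* Put $D=m+\kappa(2\ell+1)+1$ and $M=D+1$. By $(K_3)$ there is $\bar A\ge\max\{A_M,\delta,m\omega,1\}$ such that

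$$\kappa p(s)>Ds\qquad(s\ge\bar A). \tag{11}$$

Let $\bar c=\bar A/\sigma$, and consider only indices beyond which $c_k\ge\bar c$ and $c_k\varepsilon_k\le\delta$. We choose the depth of the comparison according to the current infeasibility:

$$a_k=\min\big\{\max\{c_k\gamma_k,\bar A\},\ \sigma c_k\big\}.$$

Then $\bar A\le a_k\le\sigma c_k$ and $c_k\min\{\gamma_k,\sigma\}\le a_k$. By (9) and (10),

$$c_k\big(\beta(-a_k/c_k)-f(x^k)+\varepsilon_k\big)\le(2\ell+1)a_k .$$

Thus (4) and (7) give

$$W_{k+1}\le\kappa Q_k+m\omega\le(W_k-Ma_k)_++Da_k. \tag{12}$$

*Case 1.* $W_k>Ma_k$. Then $W_{k+1}\le W_k-a_k\le W_k-1$.

*Case 2.* $W_k\le Ma_k$. By (3) and (12),

$$\kappa p(c_k\gamma_k)\le Da_k\le D\max\{c_k\gamma_k,\bar A\}.$$

In view of (11), this forces $c_k\gamma_k<\bar A$. Hence $a_k=\bar A$ and $W_{k+1}\le D\bar A\le Ma_{k+1}$, so Case 2 also holds at the next iteration.

Since $W_k\ge0$, Case 1 cannot persist, and Case 2 holds for all large $k$. The bound $W_{k+1}\le D\bar A$ and $(K_2)$ then bound the multipliers, and $\gamma_k<\bar A/c_k$. Finally, (10) and (7) with $A=\bar A$ give

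$$-\ell\bar A\le c_k\big(f(x^k)-\beta(0)\big)\le(m+\ell+1)\bar A .\qquad\square$$

### 4.2 Convergence

**Assumption 2** $v$ is finite near $0$ and Fréchet differentiable at $0$.

Put $\lambda^*=-\nabla v(0)$. Then $\lambda^*\ge0$, because $v$ is nonincreasing. Assumption 2 implies (9).

**Lemma 3** *Let Assumptions 1 and 2 hold and let $P$ be admissible. Let $\{\lambda^k\}$ be any bounded sequence in $\mathbb R^m_+$, not necessarily produced by Step 2. Suppose that $c_k\to\infty$, $c_k\varepsilon_k\to0$, and $x^k$ is as in Step 1. Then*

$$P_s'(c_kg_i(x^k),\lambda_i^k)\to\lambda_i^*\qquad(1\le i\le m).$$

*If also $\lambda^k\to\lambda^*$, then $c_k\gamma_k\to0$ and $c_k(f(x^k)-v(0))\to0$.*

*Proof* Inequalities (3), (5) and (10) do not use Step 2. With $b=0$ they give

$$p(c_k\gamma_k)\le W_k+\ell c_k\gamma_k+c_k\varepsilon_k .$$

By $(K_3)$, the sequence $c_k\gamma_k$ is bounded. Put $s^k=c_kg(x^k)$ and $\Delta_k=c_k(f(x^k)-v(0))$. It suffices to prove the claims along an arbitrary subsequence on which $\lambda^k\to t$ and $s^k\to\bar s\in[-\infty,\infty)^m$. Let $I=\{i\mid\bar s_i=-\infty\}$.

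For fixed $s\in\mathbb R^m$, inequality (5) with $b=s/c_k$ and the differentiability of $v$ give

$$\limsup\,(\Delta_k+Q_k)\le\sum_{i=1}^m\big[Q(s_i,t_i)-\lambda_i^*s_i\big]. \tag{13}$$

In particular $\Delta_k$ is bounded above.

For fixed $A>0$, the vectors $u^k$ with entries $\max\{s_i^k,-A\}$ are bounded, and $f(x^k)\ge v(u^k/c_k)$. Hence

$$\liminf\Delta_k\ge-\sum_{i=1}^m\lambda_i^*\max\{\bar s_i,-A\}.$$

Letting $A\to\infty$ shows that $\lambda_i^*=0$ for $i\in I$, and that $\liminf\Delta_k\ge-\sum_{i\notin I}\lambda_i^*\bar s_i$.

We also have $\liminf Q_k\ge\sum_{i\notin I}Q(\bar s_i,t_i)$. Letting $s_i\to-\infty$ for $i\in I$ in (13), we find that for all real $s_i$, $i\notin I$,

$$-\sum_{i\notin I}\lambda_i^*\bar s_i\le\liminf\Delta_k\le\limsup\Delta_k\le\sum_{i\notin I}\big[Q(s_i,t_i)-\lambda_i^*s_i-Q(\bar s_i,t_i)\big]. \tag{14}$$

Comparing the two ends of (14) shows that, for each $i\notin I$, the point $\bar s_i$ minimizes $s\mapsto P(s,t_i)-\lambda_i^*s$. Therefore $P_s'(s_i^k,\lambda_i^k)\to P_s'(\bar s_i,t_i)=\lambda_i^*$. For $i\in I$, (2) gives $P_s'(s_i^k,\lambda_i^k)\to0=\lambda_i^*$. This proves the first claim.

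Now let $t=\lambda^*$. For $i\notin I$, minimality gives $P(\bar s_i,t_i)-t_i\bar s_i\le0$. By $(K_1)$, $\bar s_i\le0$ and $\lambda_i^*\bar s_i=0$. Thus $c_k\gamma_k\to0$, and (14) with $s_i=\bar s_i$ gives $\Delta_k\to0$. □

**Theorem 3** *Let Assumptions 1 and 2 hold, and let $c_k\to\infty$ and $c_k\varepsilon_k\to0$.*

(a) *If $P$ is dissipative, then for every $\lambda^0$*

$$\lambda^k\to-\nabla v(0),\qquad\gamma_k=o(1/c_k),\qquad f(x^k)=v(0)+o(1/c_k). \tag{15}$$

(b) *If $P$ is only admissible, then for every $\Lambda>0$ there are $\bar c,\delta>0$ such that (15) holds whenever $\|\lambda^0\|\le\Lambda$, and $c_k\ge\bar c$ and $c_k\varepsilon_k\le\delta$ for all $k$.*

(c) *In either case, if $f$ and $g$ are continuously differentiable and $\varepsilon_k=0$, then every limit point $x^*$ of $\{x^k\}$ solves $(P)$, and $(x^*,\lambda^*)$ satisfies the Karush–Kuhn–Tucker conditions.*

*Proof* If $\{\lambda^k\}$ is bounded, the first claim of Lemma 3 gives $\lambda^{k+1}\to\lambda^*$, and the second then gives the rest of (15). So for (a) and (b) it suffices to prove boundedness.

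(a) Boundedness follows from Theorem 2.

(b) We may assume $\Lambda\ge\|\lambda^*\|+1$. There are $\bar c,\delta>0$ such that every iteration with $\|\lambda^k\|\le\Lambda$, $c_k\ge\bar c$ and $c_k\varepsilon_k\le\delta$ yields $\|\lambda^{k+1}-\lambda^*\|\le1$. Otherwise, a sequence of single iterations violating this for $\bar c=j$ and $\delta=1/j$, $j=1,2,\dots$, would contradict Lemma 3. By induction, $\|\lambda^k\|\le\Lambda$ for all $k$.

(c) Optimality follows from (15). Stationarity follows by passing to the limit in $\nabla f(x^k)+\sum_i\lambda_i^{k+1}\nabla g_i(x^k)=0$. If $g_i(x^*)<0$, then (2) gives $\lambda_i^*=0$. □

**Remark 2** The rate in (15) depends on the multiplier update. For $f(x)=(x-1)^2/2$ and $g(x)=x$, the pure quadratic penalty method has $\gamma_k=1/(1+c_k)$.

### 4.3 Almost every right-hand side

We use the following theorem of Chabrillac and Crouzeix [5]: a function $\mathbb R^m\to\mathbb R$ that is nondecreasing in each variable is Fréchet differentiable almost everywhere with respect to Lebesgue measure.

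**Theorem 4** *Let $f$ be bounded below, let $g$ be arbitrary, and let $\mathcal D$ be the set of $b$ for which $(P_b)$ is feasible. There are sets $N_1,N_2\subset\mathbb R^m$, depending only on $f$ and $g$, such that $N_1$ meets each line parallel to $\mathbf 1$ in at most countably many points, $N_2$ has measure zero, and the following holds. Apply Algorithm 1 to $(P_b)$ with any dissipative kernel and any $\lambda^0$.*

(a) *If $b\in\mathcal D\setminus N_1$, $\{c_k\}$ is nondecreasing, $c_k\to\infty$ and $\varepsilon_k\to0$, then $\gamma_k\to0$ and $f(x^k)\to v(b)$.*

(b) *If $b\in\mathcal D\setminus N_2$, $c_k\to\infty$ and $c_k\varepsilon_k\to0$, then $\lambda^k\to-\nabla v(b)$, $\gamma_k=o(1/c_k)$ and $f(x^k)=v(b)+o(1/c_k)$.*

*Proof* (a) A line parallel to $\mathbf 1$ meets $\mathcal D$ in an interval, on which $v$ is finite and monotone. Let $N_1$ consist of the endpoints of these intervals and the discontinuity points of these restrictions of $v$. Each line contains at most countably many such points. At every other $b\in\mathcal D$, Theorem 1 applies to $(P_b)$, whose perturbation function is continuous at zero.

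(b) If $b$ is in the closure of $\mathcal D$ and $\alpha>0$, then $b+\alpha\mathbf 1$ is interior to $\mathcal D$. So the boundary of $\mathcal D$ meets each line parallel to $\mathbf 1$ at most once, and it has measure zero by Fubini's theorem.

Near an interior point $b$, we have $v\le v(b-\alpha\mathbf 1)<\infty$ for some small $\alpha>0$. Hence $v$ coincides near $b$ with $\min\{v,j\}$ for some integer $j$. Each function $-\min\{v,j\}$ is real-valued and nondecreasing, and so is differentiable almost everywhere. Thus $(P_b)$ satisfies Assumption 2 for almost every $b\in\mathcal D$, and Theorem 3(a) applies. □

**Remark 3** An equality written as two inequalities leaves no strictly feasible point, so Theorems 1–3 do not apply to it. Such problems are covered in the next section.

## 5 Penalty growth for arbitrary right-hand sides

### 5.1 Admissible kernels

Without any assumption on $\beta$, condition (1) can still be replaced by a condition on $\{c_k\}$ alone. For the quadratic kernel this condition is exact.

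**Theorem 5**

(a) *Let Assumption 1 hold, let $P$ be admissible and satisfy $(K_4)$, and let $\varepsilon_k\to0$. If*

$$\sum_{j<k}\kappa^{k-j}c_j=O(c_k), \tag{16}$$

*then every run is primal convergent.*

(b) *Let $P$ be the quadratic kernel, for which $\kappa=1$. Let $\{c_k\}$ be a nondecreasing sequence with $c_k\to\infty$ that violates (16). Then there are bounded $C^\infty$ functions $f,g:\mathbb R\to\mathbb R$ with $\beta(0+)=\beta(0)=0$ and $\beta(0-)=1$ such that every run with $\varepsilon_k=0$ has a limit point $x^*$ with $f(x^*)\ge1$.*

*Proof* (a) Put $d_k=\kappa^{-k}c_k$, so that $\sum_{j<k}d_j\le Bd_k$ for some $B>0$. Then $d_k\ge d_0/B$ for $k\ge1$. Hence the sums diverge, and $d_k\to\infty$ and $c_k\to\infty$. Let

$$\eta_k=\big(\beta(0+)-f(x^k)+\varepsilon_k\big)_++m\omega/c_k .$$

By (4) and (6), $W_{k+1}\le\kappa(W_k+c_k\eta_k)$. It follows that $W_k/c_k\le(W_0+\sum_{j<k}d_j\eta_j)/d_k$, and so

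$$\limsup W_k/c_k\le B\limsup\eta_k . \tag{17}$$

The sequence $\eta_k$ is bounded by Assumption 1. Thus $W_k=O(c_k)$, and $Q_k=O(c_k)$ by (6). Lemma 2 gives $\gamma_k\to0$ and $\liminf f(x^k)\ge\beta(0+)$, so $\eta_k\to0$. Now (17) gives $W_k/c_k\to0$, and (6) gives $\limsup f(x^k)\le\beta(0+)$.

(b) For every $N\ge1$ there are infinitely many $k$ with $c_{k+N}\le2c_k$. Otherwise we would have $\sum_{j<k}c_j\le2Nc_k+O(1)$, which is (16). So we can choose $k_1<k_2<\cdots$ such that

$$c_{k_\nu+N_\nu}\le2C_\nu,\qquad\text{where } C_\nu=c_{k_\nu},\quad N_\nu=2^{\nu+5}.$$

Put $u_\nu=2^{-\nu-3}/\sqrt{C_\nu}$, which decreases to zero. Let $\chi$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\theta_\nu$ be the increasing affine function that maps $[1/(\nu+1),1/\nu]$ onto $[0,2]$. Define

$$g(x)=-\chi(-1-x)+\sum_{\nu\ge1}(u_\nu-u_{\nu+1})\,\chi(\theta_\nu(x)),$$

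$$f(x)=\chi(-x)+\chi(x^2-4)-\sum_{\nu\ge1}2^{-\nu-1}\chi(\theta_\nu(x)-1).$$

The coefficients decay geometrically and the slopes of the $\theta_\nu$ grow polynomially, so $f$ and $g$ are bounded and $C^\infty$. They have the following properties.

- $f\ge-1/2$ everywhere.
- $(f,g)$ equals $(0,0)$ at $0$, $(1,-1)$ at $-2$, and $(-2^{-\nu},u_\nu)$ at $1/\nu$.
- If $g(x)<0$, then $x<-1$, and so $f(x)\ge1$.
- If $g(x)<u_\nu$, then $\theta_\nu(x)<1$, and so $f(x)\ge-2^{-\nu-1}$.

These give the stated values of $\beta$. A point with $|x|\ge3$ has the same value of $g$ as $-2$ or $1$, and a larger value of $f$. So the minimizers of $L(\cdot,\lambda,c)$ exist and lie in $[-3,3]$. It therefore suffices to show that $g(x^k)<0$ infinitely often.

Suppose that $g(x^k)\ge0$ for all large $k$. For these $k$,

$$-\tfrac12\le L(x^k,\lambda^k,c_k)\le L(-2,\lambda^k,c_k)\le1-\frac{\min\{\lambda^k,c_k\}^2}{2c_k}.$$

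Hence $\lambda^k\le\sqrt{3c_k}$ once $c_k>3$. Take $\nu$ large and $k_\nu\le k\le k_\nu+N_\nu$. Then $\lambda^k\le3\sqrt{C_\nu}$, and

$$L(1/\nu,\lambda^k,c_k)\le-2^{-\nu}+3\sqrt{C_\nu}\,u_\nu+C_\nu u_\nu^2<-2^{-\nu-1}.$$

Every point with $0\le g(x)<u_\nu$ has $L(x,\lambda^k,c_k)\ge-2^{-\nu-1}$. So $g(x^k)\ge u_\nu$, and $\lambda^{k+1}\ge\lambda^k+C_\nu u_\nu$. Summing gives

$$\lambda^{k_\nu+N_\nu}\ge N_\nu C_\nu u_\nu=4\sqrt{C_\nu},$$

a contradiction. □

**Remark 4** Condition (16) holds if $c_{k+1}\ge\vartheta c_k$ for a fixed $\vartheta>\kappa$. It fails for $c_k=(k+1)^a$, for every $a>0$. Part (b) shows that the upper bound $\beta(0-)$ in Theorem 1 is attained, and that the exceptional set in Theorem 4(a) is needed even for smooth problems with a strictly feasible point.

### 5.2 The exponential kernel

The kernel $P(s,t)=t(e^s-1)$, used with $\lambda^0>0$, is the basic V-type example in [17]. It violates $(K_3)$, and it requires much faster growth. The following lemma supplies our counterexamples.

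**Lemma 4** *Given $F_0,\dots,F_N\in\mathbb R^{1+m}$, there is a bounded $C^\infty$ map $(f,g):\mathbb R\to\mathbb R^{1+m}$ with $(f,g)(j)=F_j$ and the following property. For every real-valued kernel that is nondecreasing in $s$, and all $b$, $\lambda$ and $c$, the augmented Lagrangian of $(P_b)$ attains its minimum, and does so only in $\{0,\dots,N\}$.*

*Proof* Choose $\bar F$ strictly larger than every $F_j$ in each component. Choose a $C^\infty$ function $\zeta$ supported in $(-1/2,1/2)$, with $\zeta(0)=1$ and $0\le\zeta<1$ elsewhere. Put

$$(f,g)(x)=\bar F-\sum_j\zeta(x-j)(\bar F-F_j).$$

At any $x\notin\{0,\dots,N\}$, this vector is strictly larger than some $F_j$ in each component. □

**Theorem 6** *Let $P(s,t)=t(e^s-1)$ and $\lambda^0>0$, and let $\{c_k\}$ be a given sequence with $c_k\to\infty$.*

(a) *Suppose that $c_{k+1}/c_k\to\infty$. If Assumption 1 holds, the $g_i$ are bounded below and $\varepsilon_k\to0$, then every run is primal convergent.*

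(b) *Otherwise there are bounded $C^\infty$ functions $f,g:\mathbb R\to\mathbb R$, with $v$ constant near zero, such that for all $b$ near zero every run on $(P_b)$ with $\varepsilon_k=0$ has an infeasible limit point.*

*Proof* (a) Let $S_k=\sum_{j<k}c_j$. The identity $S_{k+1}/c_{k+1}=(c_k/c_{k+1})(1+S_k/c_k)$ shows that $S_k=o(c_k)$.

Here $\rho(t)=t$ and $W_{k+1}=Q_k$, and the proof of (6) applies unchanged. Thus $W_{k+1}\le W_k+O(c_k)$, so $W_k=O(1+S_k)=o(c_k)$ and $W_{k+1}=O(c_k)$. By (6), $\limsup f(x^k)\le\beta(0+)$.

Choose $G>0$ with $g_i\ge-G$ for all $i$. Then $\lambda_i^k\ge\lambda_i^0e^{-GS_k}$, and

$$c_kg_i(x^k)=\ln\lambda_i^{k+1}-\ln\lambda_i^k\le\ln c_k+GS_k+O(1)=o(c_k).$$

So $\gamma_k\to0$, and $\liminf f(x^k)\ge\beta(0+)$ because $f(x^k)\ge\beta(\gamma_k)$.

(b) Choose $\delta\in(0,1/4]$ such that $c_{k-1}\ge4\delta c_k$ for infinitely many $k$. Apply Lemma 4 with $F_0=(0,-1)$ and $F_1=(-1,\delta)$, and let $|b|\le\delta/2$. Then $v(b)=0$ and the point $1$ is infeasible.

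Suppose that $x^k=0$ for all large $k$. Then $\{\lambda^k\}$ is bounded by some $\Lambda$, and $\lambda^k\le\Lambda e^{-c_{k-1}/2}$ for large $k$. For large $k$ with $c_{k-1}\ge4\delta c_k$ we get

$$L(1,\lambda^k,c_k)-L(0,\lambda^k,c_k)\le-1+\frac{\lambda^ke^{2\delta c_k}}{c_k}\le-1+\frac\Lambda{c_k}<0 .$$

This contradicts $x^k=0$. Hence $x^k=1$ infinitely often. □

**Remark 5** The V-type result [17, Theorem 9] assumes that the whole sequence $\{x^k\}$ converges. Part (a) does without this assumption. Under the rule $c_k=k\max\{1,\lambda^k\}$, which [17] allows, the assumption cannot be dropped. Indeed, take $\delta=1/8$ and $b=0$ above. If $x^k=0$ eventually, then $\lambda^k\to0$ and $c_k=k$ eventually, and the same contradiction arises.

## 6 Counterexamples for other augmented Lagrangian functions

The first example shows that admissibility alone is not enough in Theorems 1, 2, 3(a) and 4.

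**Example 4** In Example 1 take $\phi(\tau)=\big((1+\tau^2)^{q/2}-1\big)/q$ with $q>1$. For $q=2$ this is the quadratic kernel. For every $q\ne2$, we show that the algorithm with $\varepsilon_k=0$ can fail on an open set of right-hand sides, even with geometrically growing penalties.

Choose $\mu$ strictly between $2$ and $2^{1/(q-1)}$. Put $w=(1,1,-\mu)$ if $q<2$, and $w=(-1,-1,\mu)$ if $q>2$. In both cases

$$\bar w=\tfrac13\sum_iw_i<0,\qquad\sum_i\operatorname{sign}(w_i)|w_i|^{q-1}>0 .$$

As $c\to\infty$, $\phi'(c\tau)/c^{q-1}\to\operatorname{sign}(\tau)|\tau|^{q-1}$ locally uniformly for $\tau\ne0$. So there are $\sigma\in(0,1)$ with $4\sigma\le-\bar w$, and $\eta,C,c_*>0$, such that

$$\sum_i\phi'(cu_i)\ge\eta c^{q-1},\qquad\sum_i\phi(cu_i)\le Cc^q$$

whenever $c\ge c_*$ and $u$ is within $\sigma$, in the maximum norm, of a cyclic shift of $w$.

Apply Lemma 4 with $m=3$, taking $f=0$ at the points $0,1,2,3$, $g(0)=-\sigma\mathbf 1$, and $g(1),g(2),g(3)$ equal to the cyclic shifts of $w$. Let $\|b\|_\infty\le\sigma/2$. Then $v$ vanishes near $b$. Put $T_k=\sum_i\lambda_i^k$. Since $st\le P(s,t)\le st+\phi(s)$, the augmented Lagrangian of $(P_b)$ satisfies, for $c_k\ge c_*$,

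$$L(0,\lambda^k,c_k)\ge-2\sigma T_k,\qquad\frac13\sum_{j=1}^3L(j,\lambda^k,c_k)\le-3\sigma T_k+Cc_k^{q-1}.$$

Let $B=2C/\sigma$. If $T_k\ge Bc_k^{q-1}$, then $x^k\in\{1,2,3\}$, and so

$$T_{k+1}\ge T_k+\eta c_k^{q-1}\ge(B+\eta)c_k^{q-1}.$$

Now take $c_0\ge c_*$, $T_0\ge Bc_0^{q-1}$, and $1\le c_{k+1}/c_k\le(1+\eta/B)^{1/(q-1)}$ for all $k$. By induction, $x^k\in\{1,2,3\}$ for all $k$. Thus $\gamma_k\ge1/2$ for all $k$, and $T_k\to\infty$.

The second example concerns barrier kernels. Unlike our other counterexamples, it uses positive tolerances.

**Example 5** Let $P(s,t)=t\phi(s)$ for $s<1$ and $P(s,t)=+\infty$ otherwise, where $\phi(s)=s/(1-s)$ or $\phi(s)=-\ln(1-s)$. These are the modified Carroll and Frisch kernels [12], which are of P-type and R-type, respectively, in [17]. Take $f(x)=(-1-x)_+^2$, $g(x)=e^x-1$ and $\lambda^0>0$. Then $v$ vanishes near zero. For fixed $c\ge1$ we have three facts.

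1. For $\lambda>0$, exact minimizers of $L(\cdot,\lambda,c)$ exist and satisfy $x\le-1$. An exact iteration therefore multiplies $\lambda$ by at most $\phi'(cg(-1))<1$.
2. For $\Lambda$ large enough, $L(-3,\Lambda,c)<L(x,\Lambda,c)$ for all $x\ge-2$. An exact iteration from $\Lambda$ therefore gives a point with $f>1$.
3. For $0<\lambda<\Lambda$, define $s\in(0,1)$ by $\lambda\phi'(s)=\Lambda$, and define $x$ by $cg(x)=s$. Then $L(x,\lambda,c)-\inf L(\cdot,\lambda,c)\le\lambda(\phi(s)-\phi(-c))/c$. This tends to zero with $\lambda$, because $\lambda\phi(s)$ equals $\sqrt{\lambda\Lambda}-\lambda$ or $\lambda\ln(\Lambda/\lambda)$.

Perform exact iterations until $\lambda$ is so small that the point in fact 3 is a $c^{-2}$-minimizer. Accept that point, so that the multiplier becomes $\Lambda$, and perform one more exact iteration. Then replace $c$ by $c+1$ and repeat. In this run $c_k$ is nondecreasing, $c_k\to\infty$ and $\varepsilon_k=c_k^{-2}$, yet $f(x^k)>1$ infinitely often.

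## 7 Conclusions

We have considered inequality constrained problems with an objective bounded below and globally solved subproblems. For dissipative kernels, the coupling between penalties and multipliers in [17] is unnecessary whenever the perturbation function is continuous at zero. For almost every feasible right-hand side, the unmodified algorithm with tolerances $o(1/c_k)$ converges in value, feasibility and multipliers along any sequence $c_k\to\infty$. To cover every right-hand side with a prescribed nondecreasing unbounded sequence, the quadratic method needs exactly $\sum_{j<k}c_j=O(c_k)$.

Dissipativity is a sufficient condition, and we have not characterized all kernels for which Theorem 4 holds. We also leave open whether modified barrier methods with exact minimization converge for almost every right-hand side.
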